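# Identification and Estimation of the Jump Activity for Lévy Processes under an Unknown Persistent Time Change

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-dimensional Lévy process $X$ runs on an independent clock $\mathcal T$ with stationary, positive, integrable increments. The result is observed at a fixed step, and both laws are unknown. Such a model is not identifiable in general. We show that it becomes identifiable when the clock is persistent, which roughly means that a very small increment is followed by another small one. For every non-deterministic $X$ and every persistent clock, we find all models that give the same law to two consecutive observed increments. They arise by moving a subordinator from $X$ into the clock, and, up to the unit of time, only the true one is persistent. Log-normal and rough volatility are covered if the log-volatility is positively correlated over two sampling steps. Absolute continuity of the clock, in contrast, does not ensure identifiability.

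We then estimate the Blumenthal–Getoor index $\gamma\in[\gamma_0,\gamma_1]\subset(0,2)$. Here $X$ has a Brownian part and satisfies a second-order condition with exponent $\chi<\min(\gamma_0,2-\gamma_1)$. For mixing clocks with comparable neighbouring increments and small-ball exponent $\alpha$, the minimax risk is $n^{-\chi/(2\chi+2\alpha+2-\gamma_0)+o(1)}$, and observing the clock would not improve the exponent. For log-normal clocks as above with polynomially decaying correlations, the risk lies between $e^{-C\sqrt{\log n}}$ and $e^{-c\sqrt{\log n}}$.

## 1. Introduction

A time-changed Lévy process $Y_s=X_{\mathcal T(s)}$ has two sources of large moves: the Lévy process $X$ may jump, and the clock $\mathcal T$ may run fast. Any statement about the jumps of $X$ requires that these sources be told apart. We ask whether this can be done from low-frequency data $Y_0,Y_\Delta,\dots,Y_{n\Delta}$, with $\Delta>0$ fixed, when the law of the clock is unknown.

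There is an obvious obstruction. If $X=\tilde X\circ S$ for a subordinator $S$, then $X\circ\mathcal T=\tilde X\circ(S\circ\mathcal T)$, and $\tilde X$ may have no jumps at all. Our main result says that for persistent clocks this is the only obstruction, and that it can be removed.

The idea is to use two consecutive increments. A high Fourier frequency in the first increment selects the periods in which little business time has elapsed. If calm periods persist, then little business time elapses in the next period as well. The second increment then behaves like a high-frequency observation of $X$.

Section 2 states the aims and relates them to earlier work. Sections 3 and 4 contain the assumptions and some preparatory facts. The identification theorem is proved in Section 5. The estimator is defined in Section 6, and Section 7 gives upper and lower bounds for the risk. Section 8 contains two examples.

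## 2. Aims of the research

We pursue two aims.

1. The first is to determine what low-frequency data reveal about $X$ and $\mathcal T$. If the law of $X$ is known, the law of the clock can be recovered [5], [17]. Belomestny [3] treats an unknown clock when $X$ has at least two independent components. In dimension one, Belomestny [3, Section 2.3] and Belomestny and Trabs [6] give examples of non-identifiability, and [3] mentions absolute continuity of the clock as a possible remedy.

   Proposition 8.1 shows that this remedy is not sufficient. Theorem 5.2 describes all observationally equivalent models when the true clock is persistent. It needs no moment, symmetry or activity condition on $X$, and no Markov property of the clock.

2. The second is to estimate the Blumenthal–Getoor index
$$\mathrm{BG}(X)=\inf\Big\{r>0:\int_{|x|\le1}|x|^r\nu(dx)<\infty\Big\},$$
where $\nu$ is the Lévy measure of $X$. Our starting point is the paper of Panov [14]. There $\mathcal T(\Delta)$ has a density equal to $x^{\alpha-1}$ times a smooth function, and the stated rate is $(\log n/\sqrt n)^{\chi/(\chi+2\alpha+2-\gamma)}$. Belomestny and Panov [4] obtain minimax rates under conditions on the Laplace transform of $\mathcal T(\Delta)$. Both papers use the law of a single increment.

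   We replace the smoothness of the marginal law by dependence, so our classes neither contain that of [14] nor are contained in it. For the power-law clocks of Section 3.2, the exponent of $1/n$ improves from $\chi/(2\chi+2(2\alpha+2-\gamma))$ to $\chi/(2\chi+2\alpha+2-\gamma)$, which is optimal even if the clock is observed. For log-normal clocks the rate is faster than any power of $\log n$, whereas a deterministic clock allows only logarithmic rates [2].

## 3. Set-up

### 3.1. Lévy process $X$

Let $X$ be a real Lévy process that is not deterministic. We write $\mathbb Ee^{iuX_t}=e^{t\psi(u)}$, where
$$\psi(u)=i\mu u-\tfrac12\sigma^2u^2+\int\big(e^{iux}-1-iux\mathbf 1_{\{|x|\le1\}}\big)\nu(dx),$$
and put $\Psi=-\psi$. Nothing more is needed for identification.

For estimation, fix $K\ge2$, $0<\gamma_0<\gamma_1<2$ and $0<\chi<\min(\gamma_0,2-\gamma_1)$. Let $\mathfrak X$ be the class of processes with $|\mu|\le K$ and $\sigma\in[1/K,K]$ that satisfy the following uniform version of the condition in [14].

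**(AM)** For some $\gamma\in[\gamma_0,\gamma_1]$ and $\beta\in[1/K,K]$,
$$\big|\varepsilon^\gamma\nu(|x|>\varepsilon)-\beta\big|\le K\varepsilon^\chi,\qquad 0<\varepsilon\le1 .$$

In this case $\mathrm{BG}(X)=\gamma$.

### 3.2. Time change

Let $\mathcal T$ be non-decreasing and right-continuous, with $\mathcal T(0)=0$. Put
$$\tau_k=\mathcal T(k\Delta)-\mathcal T((k-1)\Delta),\qquad Z_k=Y_{k\Delta}-Y_{(k-1)\Delta}.$$
We call $(X,\mathcal T)$ a *model* if

**(A1T)** $\mathcal T$ has stationary increments, $\tau_1>0$ a.s., and $\mathbb E\tau_1<\infty$;

**(A2T)** $\mathcal T$ is independent of $X$.

For $\lambda>0$, define the probability measure
$$d\mathbb Q_\lambda=\frac{\tau_2e^{-\lambda\tau_1}}{\mathbb E[\tau_2e^{-\lambda\tau_1}]}\,d\mathbb P .$$
The clock is *persistent* if

**(AP)** $\mathbb Q_\lambda(\tau_2>\varepsilon)\to0$ as $\lambda\to\infty$, for every $\varepsilon>0$.

Here is a simple sufficient condition. Suppose that $0$ is in the support of $\tau_1$ and that
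$$\mathbb E[\tau_2^2\mid\tau_1=t]\,/\,\mathbb E[\tau_2\mid\tau_1=t]\to0,\qquad t\to0 .$$
Then $\tau_1\to0$ in $\mathbb Q_\lambda$-probability, and Markov's inequality, applied given $\tau_1$, yields (AP).

Rates will be obtained for two classes of clocks. We show in Section 4 that both consist of persistent clocks.

*Power-law clocks.* Put $R_j=\max_{i\le j}\max(\tau_i/\tau_1,\tau_1/\tau_i)$. Given $\alpha>0$ and constants $K_{j,p}$, the class $\mathfrak T_\alpha$ is defined by three conditions:

* **(P1)** $\mathbb E\tau_1\le K$, and $t^\alpha/K\le\mathbb P(\tau_1\le t)\le Kt^\alpha$ for $0<t\le1$;
* **(P2)** $\mathbb E[R_j^p\mid\tau_1\le t]\le K_{j,p}$ for all $j,p\in\mathbb N$ and $t>0$;
* **(P3)** the strong mixing coefficient of $(\tau_k)$ at lag $i$ is at most $Ke^{-i/K}$.

Section 8.1 gives an example whose activity rate is gamma distributed.

*Log-normal clocks.* Here $\mathcal T(s)=\int_0^se^{G_t}dt$, where $G$ is a stationary Gaussian process with continuous paths whose covariance function $r$ is positive on $[0,2\Delta]$. The Ornstein–Uhlenbeck process qualifies for every $\Delta$. The fractional Ornstein–Uhlenbeck process of rough volatility [8] qualifies whenever $2\Delta$ is smaller than the first zero of $r$. The class $\mathfrak T_G$ consists of the log-normal clocks with
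$$|\mathbb EG_0|\le K,\qquad \min_{[0,2\Delta]}r\ge1/K,\qquad |r(t)|\le K(1+t)^{-1/K}\quad(t\ge0).$$

The letters $c,C$ denote positive constants that may change from line to line and are uniform over the classes under consideration.

## 4. Preliminary remarks

For arguments with non-negative real part, put
$$\mathcal L(z_1,z_2)=\mathbb Ee^{-z_1\tau_1-z_2\tau_2},\qquad L(z)=\mathcal L(z,0)=\mathcal L(0,z).$$
Given the clock, the $Z_k$ are independent and $Z_k$ has the law of $X_t$ at $t=\tau_k$. Hence
$$\phi(u,v):=\mathbb Ee^{iuZ_1+ivZ_2}=\mathcal L(\Psi(u),\Psi(v)).\tag{1}$$

Condition (AP) concerns large real arguments of $\mathcal L$, whereas the curve $\Psi(\mathbb R)$ is unknown, complex and possibly bounded. The first lemma bridges this gap. It shows that $\phi$ determines the function $\mathcal L(L^{-1}(\cdot),L^{-1}(\cdot))$ on $(0,1]^2$, which is a frailty copula of the type introduced in [12]. A tilde marks objects that belong to a second model.

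**Lemma 4.1** *Suppose that two models have the same function $\phi$. Let $B=L^{-1}\circ\tilde L$, an increasing homeomorphism of $[0,\infty)$. Then*
$$\tilde{\mathcal L}(\lambda,x)=\mathcal L(B(\lambda),B(x)),\qquad\lambda,x\ge0.\tag{2}$$

*Proof.* The assertion is invariant under a change of the unit of time in either model, so let $\mathbb E\tau_1=\mathbb E\tilde\tau_1=1$. Put $A=1-L$ and $\tilde A=1-\tilde L$. Their derivatives are continuous on the closed right half-plane and equal $1$ at the origin. Hence, on some half-disc $D=\{\operatorname{Re}z\ge0,\ |z|\le\varrho\}$,
$$|A(z)-A(z')-(z-z')|\le|z-z'|/10,\tag{3}$$
and the same holds for $\tilde A$. So $A$ and $\tilde A$ map the interior of $D$ conformally onto open sets $U$ and $\tilde U$.

Let $z\in D$, $|z|\le\varrho/2$ and $0<x\le\varrho/4$. The disc $\{y:|y-z-x|\le x/2\}$ lies in the interior of $D$. By (3), the map $y\mapsto y-A(y)+A(z)+x$ is a contraction of this disc into itself. Its fixed point shows that $A(z)+x\in U$. Likewise $\tilde A(z)+x\in\tilde U$.

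Neither Lévy process is deterministic. So there is $u_0>0$ such that, for $0<u\le u_0$, both $\Psi(u)$ and $\tilde\Psi(u)$ have positive real part and modulus at most $\varrho/2$. Put
$$\zeta(u)=1-\phi(u,0)=A(\Psi(u))=\tilde A(\tilde\Psi(u)).$$
The connected set
$$\{\zeta(u)+x:\ 0\le u\le u_0,\ 0\le x\le\varrho/4,\ (u,x)\ne(0,0)\}$$
lies in $U\cap\tilde U$, and hence in one component $\Omega$ of it.

The functions $\mathcal L(A^{-1}(\cdot),A^{-1}(\cdot))$ and $\tilde{\mathcal L}(\tilde A^{-1}(\cdot),\tilde A^{-1}(\cdot))$ are holomorphic on $\Omega^2$. By (1) they agree on $\Gamma^2$, where $\Gamma=\zeta((0,u_0])$ is a connected subset of $\Omega$ with more than one point. The identity theorem, applied in each variable, shows that they agree on $\Omega^2$, and in particular on $(0,\varrho/4]^2$.

Finally, $A$ and $\tilde A$ are real-analytic diffeomorphisms of $(0,\infty)$ onto $(0,1)$. So the equality extends to $(0,1)^2$, which gives (2). ∎

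**Lemma 4.2** *For every log-normal clock there is $\theta\in(0,1)$ such that, for $\lambda\ge2$,*
$$\mathbb E_{\mathbb Q_\lambda}\tau_2\le C\lambda^{-\theta},\qquad\mathbb E[\tau_2e^{-\lambda\tau_1}]\ge e^{-C\log^2\lambda}.$$
*In particular the clock is persistent. The constants are uniform over $\mathfrak T_G$.*

*Proof.* Let $\mathbb E_\lambda$ denote expectation under $e^{-\lambda\tau_1}d\mathbb P/L(\lambda)$. Put $g_0=\mathbb EG_0$, $r_*=\min_{[0,2\Delta]}r$, $m_t=\mathbb E_\lambda G_t$ and $N=\lambda\mathbb E_\lambda\tau_1$. By the Cameron–Martin formula,
$$\mathbb E\big[e^{p(G_t-g_0)-\lambda\tau_1}\big]=e^{p^2r(0)/2}H(p),\qquad H(p)=\mathbb E\exp\Big(-\lambda\int_0^\Delta e^{G_s+p\,r(t-s)}ds\Big).$$
Differentiating at $p=0$ gives
$$m_t-g_0=\frac{H'(0)}{H(0)}=-\lambda\int_0^\Delta r(t-s)\,\mathbb E_\lambda e^{G_s}ds\in[-r(0)N,\,-r_*N],\qquad0\le t\le2\Delta.\tag{4}$$

Marginals of log-concave functions are log-concave [15]. Applied to Riemann sums, this shows that $H$ is log-concave, so $H(p)\le H(0)e^{p(m_t-g_0)}$. Together with Jensen's inequality we obtain
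$$e^{pm_t}\le\mathbb E_\lambda e^{pG_t}\le e^{pm_t+p^2r(0)/2}.\tag{5}$$

By (4) and (5), both $\mathbb E_\lambda\tau_1=N/\lambda$ and $\mathbb E_\lambda\tau_2$ lie between $ce^{-r(0)N}$ and $Ce^{-r_*N}$. The bounds for $N/\lambda$ imply
$$\frac{\log\lambda}{r(0)+1}-C\le N\le C\log\lambda .$$
Hence $\lambda^{-C}\le\mathbb E_\lambda\tau_2\le C\lambda^{-\theta}$ for any positive $\theta\le r_*/(r(0)+1)$.

Minkowski's inequality and (5) give $\mathbb E_\lambda\tau_2^2\le C(\mathbb E_\lambda\tau_2)^2$, and the first assertion follows. Since $-(\log L)'(\lambda)=N/\lambda$, we also have $L(\lambda)\ge e^{-C\log^2\lambda}$, which gives the second. ∎

**Lemma 4.3** *Let $\mathcal T\in\mathfrak T_\alpha$, $m,p\in\mathbb N$ and $0<b\le1$. Then*
$$\mathbb P\big(cb^2\le\tau_j\le Cb^2\text{ for all }j\le m+1\big)\ge cb^{2\alpha}.\tag{6}$$
*If $m>2(\alpha+p)$, then*
$$\mathbb E\Big[\tau_{m+1}^p\prod_{j\le m}\min(1,b/\sqrt{\tau_j})\Big]\le Cb^{2\alpha+2p}.\tag{7}$$
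*Moreover, $\mathcal T$ is persistent.*

*Proof.* Given $\tau_1\le b^2$, each of the events $\{\tau_1\le cb^2\}$ and $\{R_{m+1}>C\}$ has probability at most $1/4$ for suitable constants, by (P1) and (P2). This gives (6).

The variable in (7) is at most $R_{m+1}^{p+m}\tau_1^p\min(1,b^2/\tau_1)^{m/2}$. Also $\mathbb E[R_{m+1}^{p+m};\tau_1\le t]\le Ct^\alpha$ for all $t>0$. Splitting at the levels $\tau_1=2^ib^2$ bounds the expectation by $C\sum_{i\ge0}(2^ib^2)^{\alpha+p}2^{-im/2}$, which gives (7).

The same splitting yields $\mathbb E[\tau_2^2e^{-\tau_1/b^2}]\le Cb^{2\alpha+4}$, while (6) yields $\mathbb E[\tau_2e^{-\tau_1/b^2}]\ge cb^{2\alpha+2}$. Hence (AP) holds. ∎

## 5. Asymptotic behavior of the Laplace transform and identification

Our Abelian statement concerns the first argument of $\mathcal L$.

**Lemma 5.1** *If the clock is persistent and $\operatorname{Re}z\ge0$, then*
$$\lim_{\lambda\to\infty}\frac{\mathcal L(\lambda,0)-\mathcal L(\lambda,z)}{\mathbb E[\tau_2e^{-\lambda\tau_1}]}=z.\tag{8}$$

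*Proof.* The ratio is the $\mathbb Q_\lambda$-expectation of $(1-e^{-z\tau_2})/\tau_2$. This quantity is bounded by $|z|$ and tends to $z$ as $\tau_2\to0$. ∎

The next theorem is the main result. The competing clock in it is not assumed to be persistent.

**Theorem 5.2** *Let $(X,\mathcal T)$ be a model with a persistent clock, and let $(\tilde X,\tilde{\mathcal T})$ be any model. Then $(Z_1,Z_2)$ and $(\tilde Z_1,\tilde Z_2)$ have the same law if and only if there is a subordinator $S$, independent of $\tilde X$ and $\mathcal T$, such that*
$$X\overset d=\tilde X\circ S,\qquad(\tilde\tau_1,\tilde\tau_2)\overset d=(S_{\tau_1},\,S_{\tau_1+\tau_2}-S_{\tau_1}).\tag{9}$$
*In that case, $\tilde{\mathcal T}$ is persistent if and only if $S_t=at$ for a constant $a>0$. If the whole sequences $(Z_k)$ and $(\tilde Z_k)$ have the same law, then so do $(\tilde{\mathcal T}(k\Delta))_k$ and $(S_{\mathcal T(k\Delta)})_k$.*

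*Proof.* If $S$ has Laplace exponent $B$, then (9) says that $\Psi=B\circ\tilde\Psi$ and $\tilde{\mathcal L}(z_1,z_2)=\mathcal L(B(z_1),B(z_2))$. By (1), this implies $\phi=\tilde\phi$. Conversely, assume $\phi=\tilde\phi$, and let $B$ be the function of Lemma 4.1.

*Step 1: $B$ is a Laplace exponent.* For $\lambda>0$, put
$$B_\lambda(x)=\frac{\mathbb E\big[e^{-\lambda\tilde\tau_1}(1-e^{-x\tilde\tau_2})\big]}{\mathbb E[\tau_2e^{-B(\lambda)\tau_1}]}=\frac{\mathcal L(B(\lambda),0)-\mathcal L(B(\lambda),B(x))}{\mathbb E[\tau_2e^{-B(\lambda)\tau_1}]},$$
where the second equality is (2). The first expression shows that $B_\lambda$ is a Bernstein function. Since $B(\lambda)\to\infty$, the second expression and (8) show that $B_\lambda(x)\to B(x)$ for every $x\ge0$.

A finite pointwise limit of Bernstein functions is a Bernstein function [18, Chapter 3]. As $B(0+)=0$, the function $B$ is the Laplace exponent of a subordinator $S$. Now (2) is the second relation in (9). In particular, (2) extends to all arguments with non-negative real part.

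*Step 2: $\Psi=B\circ\tilde\Psi$.* Put $\Psi^\sharp=B\circ\tilde\Psi$. By (1) and Step 1,
$$\mathcal L(\Psi(u),\Psi(v))=\mathcal L(\Psi^\sharp(u),\Psi^\sharp(v)),\qquad u,v\in\mathbb R.$$
Take $v=0$. By (3), $L$ is injective near the origin, so $\Psi(u)=\Psi^\sharp(u)$ for small $u$.

Now fix any $v$. The holomorphic functions $\mathcal L(\cdot,\Psi(v))$ and $\mathcal L(\cdot,\Psi^\sharp(v))$ agree at the points $\Psi(u)$ with $u>0$ small. Hence they agree on the right half-plane. Letting the first argument tend to $+\infty$ and using (8), we get $\Psi(v)=\Psi^\sharp(v)$. This is the first relation in (9).

*Step 3: the remaining assertions.* If $\tilde{\mathcal T}$ is persistent, then (8) for the second model gives $B_\lambda(x)/B_\lambda(1)\to x$. Hence $B(x)=B(1)x$. Conversely, (AP) is preserved when the clock is multiplied by a constant.

Finally, suppose that the whole observed sequences have the same law. The Laplace transforms of the first $k$ increments of $\tilde{\mathcal T}$ and of $S\circ\mathcal T$ then agree on $\tilde\Psi(\mathbb R)^k$. By the identity theorem they coincide. ∎

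**Corollary 5.3** *Among the models with a persistent clock and $\mathbb E\tau_1=\Delta$, the law of $(Z_1,Z_2)$ determines the triplet $(\mu,\sigma^2,\nu)$ and the law of $(\tau_1,\tau_2)$. In particular it determines $\mathrm{BG}(X)$.*

The true model can also be recognised without reference to (AP). In the setting of Theorem 5.2, suppose that the two laws agree, that $\mathbb E\tilde\tau_1=\mathbb E\tau_1$ and that $\operatorname{Var}\tau_1<\infty$. Then (9) gives
$$\operatorname{Var}\tilde\tau_1=\operatorname{Var}\tau_1+\mathbb E\tau_1\operatorname{Var}S_1 .$$
So the persistent clock is the least variable clock that explains the data.

## 6. Estimation of the Blumenthal–Getoor index

Aït-Sahalia and Jacod [1] estimate the index from high-frequency data by counting large increments at two thresholds. Bull [7] reduces the bias of such counts by combining several scales. We apply these ideas to increments that follow a calm period. The tuning parameters are integers $m\ge1$, $J\ge0$ and small numbers $b,h>0$.

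### 6.1. The first step: selection of calm periods

Let $w$ be a smooth probability density supported on $[1,2]$, and put
$$g(x)=\int\cos(ux)\,w(u)\,du,\qquad W_i=\prod_{j=0}^{m-1}g(Z_{i+j}/b).$$
The function $g$ contains no low frequencies. Given the clock, the mean of $W_i$ is therefore negligible if one of $\tau_i,\dots,\tau_{i+m-1}$ is much larger than $b^2$.

### 6.2. The second step: counting jumps

Let $f\not\equiv0$ be a smooth even function with $0\le f\le1$, supported on $\{1\le|x|\le2\}$. Define
$$F_{n,l}=\frac1{n-m}\sum_{i=1}^{n-m}W_i\,f\Big(\frac{Z_{i+m}}{2^lh}\Big),\qquad l=0,\dots,J+1.\tag{10}$$

### 6.3. The third step: estimation of the index

As a function of $l$, the mean of $F_{n,l}$ is close to a combination of geometric sequences with ratios $4^{-j}2^{-\gamma}$, $0\le j\le J$. As in Prony's method, we look for the polynomial that annihilates them. Write
$$P_q(z)=\prod_{j=0}^J(z-4^{-j}q)=\sum_{l=0}^{J+1}p_l(q)z^l .$$
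Let $q_n$ be the smallest minimiser of $\big|\sum_lp_l(q)F_{n,l}\big|$ over $q\in[1/4,1]$, and set
$$\gamma_n=-\log_2q_n .$$
For $J=0$ this is a truncated log-ratio of two counts.

## 7. Properties of the estimator

Throughout this section $X\in\mathfrak X$ and $n$ is large. Constants may depend on $\Delta$, $m$, $J$, $w$, $f$ and on the number $\eta$ introduced below.

### 7.1. A general risk bound

Put $\psi_1(v)=\psi(v)+\sigma^2v^2/2$. Splitting the Lévy integral at $|x|=\min(1,1/|v|)$ and using $\nu(|x|>\varepsilon)\le2K\varepsilon^{-\gamma}$ for $\varepsilon\le1$, we get
$$|\psi_1(v)|\le C(1+|v|)^{\gamma\vee1}\log(e+|v|).\tag{11}$$

**Lemma 7.1** *There are numbers $c_j$, independent of $t$ and $h$, with $|c_j|\le C$ and $c_0\ge c$, such that for all $t\ge0$ and $0<h\le1/2$,*
$$\mathbb Ef(X_t/h)=\sum_{j=0}^Jc_jt^{j+1}h^{-\gamma-2j}+O\big(th^{\chi-\gamma}+(t/h^2)^{J+2}\big).$$

*Proof.* If $t>h^2$, every term is $O((t/h^2)^{J+2})$. Let $t\le h^2$, and write $f(x)=\int e^{ivx}\check f(v)dv$ with $\check f$ a Schwartz function. Since $\operatorname{Re}\psi\le0$, Taylor's formula gives
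$$\mathbb Ef(X_t/h)=\sum_{k=0}^{J+1}\frac{t^k}{k!}\int\check f(v)\Big(-\frac{\sigma^2v^2}{2h^2}+\psi_1(v/h)\Big)^kdv+O\big((t/h^2)^{J+2}\big).$$
We expand the powers. Terms without $\psi_1$ are multiples of derivatives of $f$ at $0$, so they vanish.

By (11), terms with at least two factors $\psi_1$ are $O(t^2h^{-2(\gamma\vee1)}\log^2h)$. This is $O(th^{\chi-\gamma})$, because $t\le h^2$ and $2-2(\gamma\vee1)+\gamma=\min(\gamma,2-\gamma)>\chi$.

Since $f$ vanishes near $0$, the terms with exactly one factor $\psi_1$ equal
$$\frac{t^{j+1}}{j!}\Big(\frac{\sigma^2}{2h^2}\Big)^j\int f^{(2j)}(x/h)\,\nu(dx),\qquad0\le j\le J.$$
By (AM), the last integral is
$$\int_1^2f^{(2j+1)}(y)\,\nu(|x|>hy)\,dy=\beta\gamma h^{-\gamma}\int_1^2f^{(2j)}(y)y^{-1-\gamma}dy+O(h^{\chi-\gamma}).$$
This defines the $c_j$ and completes the proof. ∎

Next we describe the effect of the weights. For $u\in[1,2]$, put $\lambda_u=-\operatorname{Re}\psi(u/b)$, so that $cb^{-2}\le\lambda_u\le Cb^{-2}$. Define
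$$\kappa(t)=\mathbb Eg(X_t/b)=\int e^{-t\lambda_u}\cos\big(t\operatorname{Im}\psi(u/b)\big)w(u)\,du,\qquad\bar\kappa(t)=\int e^{-t\lambda_u}w(u)\,du,$$
and
$$\omega=\prod_{j\le m}\kappa(\tau_j),\qquad\bar\omega=\prod_{j\le m}\bar\kappa(\tau_j),\qquad A_p=\mathbb E[\bar\omega\,\tau_{m+1}^p].$$
Note that $|\omega|\le\bar\omega$.

**Lemma 7.2** *Let $b,h\to0$, and let $\eta>0$ satisfy $\eta(J+1)\ge2$. Suppose that $\mathbb E\tau_1\le C$ and*
$$A_1\ge\exp(-b^{-\chi/2}),\qquad A_{p+1}\le Ch^{(2+\eta)p}A_1\quad(1\le p\le J+1).\tag{12}$$
*Then $\mathbb E[\omega\tau_{m+1}]\ge cA_1$, and*
$$\mathbb E|\gamma_n-\gamma|\le C\Big(h^\chi+\frac{h^\gamma}{A_1}\max_l\sqrt{\operatorname{Var}F_{n,l}}\Big).$$

*Proof.* By (11), $|\operatorname{Im}\psi(u/b)|\le b^{\chi-2}$ for $u\in[1,2]$ and small $b$. Hence $\kappa(t)\ge\bar\kappa(t)/2$ for $t\le b^{2-\chi}$. For larger $t$ we have $\bar\kappa(t)\le\exp(-cb^{-\chi})$. Therefore
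$$\omega\ge2^{-m}\bar\omega-2\exp(-cb^{-\chi}),$$
and the first assertion follows from (12).

Put $q_*=2^{-\gamma}$ and $a_j=c_jh^{-\gamma-2j}\mathbb E[\omega\tau_{m+1}^{j+1}]$. Then $a_0\ge cA_1h^{-\gamma}$ and $|a_j|\le Ca_0h^{\eta j}$. Moreover,
$$A_{J+2}h^{-2J-4}\le CA_1h^{\eta(J+1)-2}\le CA_1\le Ca_0h^\chi .$$
Conditioning on the clock and applying Lemma 7.1, we obtain
$$\mathbb EF_{n,l}=\sum_{j=0}^Ja_j(4^{-j}q_*)^l+O(a_0h^\chi).$$

Consequently, uniformly in $q\in[1/4,1]$, the sum $\sum_lp_l(q)F_{n,l}$ differs from
$$\Lambda(q)=\sum_ja_jP_q(4^{-j}q_*)$$
by at most $\mathcal E=Ca_0h^\chi+C\sum_l|F_{n,l}-\mathbb EF_{n,l}|$.

Each $P_q(4^{-j}q_*)$ contains the factor $q_*-q$. For $j=0$, each of the other factors is at least $2^{-\gamma_1}-1/4>0$. Hence $\Lambda(q_*)=0$, and $|\Lambda(q)|\ge ca_0|q-q_*|$ for small $h$. By the definition of $q_n$ we have $|\Lambda(q_n)|\le2\mathcal E$. So $|\gamma_n-\gamma|\le C\mathcal E/a_0$, and it remains to take expectations. ∎

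### 7.2. Case of power-law clocks

**Theorem 7.3** *For every $\varepsilon>0$, the tuning parameters can be chosen in terms of $n,\alpha,\gamma_0,\chi,\varepsilon$ so that*
$$\sup_{X\in\mathfrak X,\ \mathcal T\in\mathfrak T_\alpha}\mathbb E|\gamma_n-\gamma|\le Cn^{-\chi/(2\chi+2\alpha+2-\gamma_0)+\varepsilon}.$$

*Proof.* Fix $\eta>0$. Choose $J$ with $\eta(J+1)\ge2$, then $m>2(\alpha+J+2)$, and put
$$h=n^{-1/(2\chi+(2+\eta)(\alpha+1)-\gamma_0)},\qquad b^2=h^{2+\eta}.$$
We have $e^{-Ct/b^2}\le\bar\kappa(t)\le C\min(1,b/\sqrt t)$. So Lemma 4.3 gives $A_1\ge cb^{2\alpha+2}$ and $A_p\le Cb^{2\alpha+2p}$ for $p\le J+2$. Thus (12) holds.

The density of $X_t$ is bounded by $C/\sqrt t$, so $\mathbb Eg(X_t/b)^2\le C\min(1,b/\sqrt t)$. Since $f^2\le f$, Lemma 7.1 gives
$$\mathbb Ef\big(X_t/(2^lh)\big)^2\le C\big(th^{-\gamma}+(t/h^2)^{J+2}\big).$$
By (7), the second moment of a summand in (10) is at most
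$$Cb^{2\alpha+2}\big(h^{-\gamma}+h^{\eta(J+1)-2}\big)\le CV,\qquad V:=b^{2\alpha+2}h^{-\gamma}\ge n^{-1}h^{-2\chi}.$$

Two summands at lag $i>m$ are independent given the clock, and their conditional means are bounded by $1$. By (P3), their covariance is at most $Ce^{-i/K}$ in modulus. We use the second-moment bound for lags up to $C\log n$ and the mixing bound beyond. This gives $\operatorname{Var}F_{n,l}\le CV(\log n)/n$.

As $A_1h^{-\gamma}\ge cV$, Lemma 7.2 bounds the risk by $Ch^\chi\sqrt{\log n}$. It remains to take $\eta$ small. ∎

### 7.3. Case of log-normal clocks

**Theorem 7.4** *With $m=1$, $J=0$ and suitable $b,h$, depending only on $n$ and the classes,*
$$\sup_{X\in\mathfrak X,\ \mathcal T\in\mathfrak T_G}\mathbb E|\gamma_n-\gamma|\le e^{-c\sqrt{\log n}}.$$

*Proof.* Let $b=\exp(-a\sqrt{\log n})$ with $a>0$, and let $h=b^{\theta/2}$ with $\theta$ from Lemma 4.2. Apply that lemma at $\lambda=\lambda_u$ and integrate against $w$. We get
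$$A_2\le Cb^{2\theta}A_1=Ch^4A_1,\qquad A_1\ge e^{-C\log^2b}=n^{-Ca^2}.$$
So (12) holds with $\eta=2$.

Given the clock, the mean of the $i$-th summand in (10) is a function of $(\tau_i,\tau_{i+1})$ with partial derivatives bounded by $Cb^{-2}$. We use the Gaussian covariance identity (see [9]). If $\xi$ is a Gaussian vector with covariance matrix $\Sigma$, then
$$\operatorname{Cov}(\Phi_1(\xi),\Phi_2(\xi))=\int_0^1\mathbb E\langle\nabla\Phi_1(\xi),\Sigma\nabla\Phi_2(\xi^{(s)})\rangle\,ds,$$
where $\xi^{(s)}$ is a copy of $\xi$, jointly Gaussian with it, with cross-covariance $s\Sigma$.

Apply this to Riemann sums for the $\tau_i$ and pass to the limit. The modulus of the covariance of two summands at lag $i\ge2$ is then at most
$$Cb^{-4}\,\mathbb Ee^{2G_0}\sup_{t\ge(i-2)\Delta}|r(t)|.$$
Hence $\operatorname{Var}F_{n,l}\le Cb^{-4}n^{-1/K}$. For small $a$, the second term in Lemma 7.2 is $O(n^{-1/(4K)})$. The first term is $h^\chi=\exp(-\tfrac12a\theta\chi\sqrt{\log n})$. ∎

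The same weights recover the whole exponent, up to the unit of time. Let $F_n(v)$ be the statistic (10) with $f(Z_{i+m}/(2^lh))$ replaced by $\exp(\mathrm ivZ_{i+m})-1$.

**Corollary 7.5** *For $X\in\mathfrak X$, fixed $v$ and suitable $m,b$, the difference*
$$\frac{F_n(v)}{|F_n(1)|}-\frac{\psi(v)}{|\psi(1)|}$$
*is $O_{\mathbb P}\big((\log n/n)^{1/(\alpha+3)}\big)$ if $\mathcal T\in\mathfrak T_\alpha$, and $O_{\mathbb P}(e^{-c\sqrt{\log n}})$ if $\mathcal T\in\mathfrak T_G$.*

*Proof.* We have $\mathbb EF_n(v)=\psi(v)\mathbb E[\omega\tau_{m+1}]+O(A_2)$, and $\mathbb E[\omega\tau_{m+1}]\ge cA_1$ as in Lemma 7.2. For $\mathfrak T_G$, the bounds on $A_1$, $A_2$ and the variance in the last proof apply unchanged.

For $\mathfrak T_\alpha$, take $m>2\alpha+4$, so that $A_1\ge cb^{2\alpha+2}$ and $A_2\le Cb^2A_1$. Since $\mathbb E|e^{ivX_t}-1|^2\le2t|\psi(v)|$, the argument of Theorem 7.3 gives the variance bound $Cb^{2\alpha+2}(\log n)/n$. Now choose $b^2=(\log n/n)^{1/(\alpha+3)}$. ∎

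### 7.4. Lower bounds

**Theorem 7.6** *Fix a clock, and let $\hat\gamma$ be any estimator based on $Z_1,\dots,Z_n$, on the clock increments $\tau_1,\dots,\tau_n$ and on the law of the clock. Then, for large $n$,*
$$\sup_{X\in\mathfrak X}\mathbb E|\hat\gamma-\gamma|\ge\begin{cases}c\,\big(n\log^{2\alpha+6}n\big)^{-\chi/(2\chi+2\alpha+2-\gamma_0)}&\text{if }\mathcal T\in\mathfrak T_\alpha,\\[2pt] e^{-C\sqrt{\log n}}&\text{if }\mathcal T\in\mathfrak T_G.\end{cases}$$

*Proof.* As in [2] and [10], we compare two exponents that coincide at low frequencies. Write $\gamma=\gamma_0$. We choose $M\ge1$ and $h\ge n^{-M}$ such that
$$h^\chi\log n\to0,\qquad n\mathbb P(\tau_1<n^{-M})\to0,\qquad nh^{2\chi}(\log n)^4\,\mathbb E\big[\tau_1^{1-\gamma/2};\tau_1<h^2\log^2n\big]\to0.\tag{13}$$

For $\mathfrak T_\alpha$, (P1) allows $M=1+2/\alpha$ and $h=(n\log^{2\alpha+6}n)^{-1/(2\chi+2\alpha+2-\gamma)}$. For $\mathfrak T_G$, Jensen's inequality gives $\log(\tau_1/\Delta)\ge\Delta^{-1}\int_0^\Delta G_tdt$. Hence $\mathbb P(\tau_1\le t)\le e^{-c\log^2t}$ for small $t$, and we may take $M=1$ and $h=e^{-C\sqrt{\log n}}$ with $C$ large. It suffices to bound the risk from below by $ch^\chi$.

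*Step 1: a family of perturbations.* Let $X$ have the triplet $(0,1,\pi(x)dx)$, where $\pi(x)=\frac\gamma2|x|^{-1-\gamma}$. It belongs to $\mathfrak X$, with $\beta=1$. Let $\delta=ah^\chi$ with a small constant $a$, and put
$$d(x)=\pi(x)\big((h/|x|)^\delta-1\big),$$
$$D(v)=\int(\cos vx-1)d(x)\,dx=\gamma I(\gamma)|v|^\gamma-\gamma I(\gamma+\delta)h^\delta|v|^{\gamma+\delta},$$
where $I(y)=\int_0^\infty(1-\cos x)x^{-1-y}dx$.

For $s\in[n^{-M},h]$, put $\ell=1+\log(h/s)$, so that $\delta\ell\to0$. The mean value theorem in $\delta$ gives
$$|D(v/s)|\le C\delta\ell s^{-\gamma}\quad(|v|\le2),\qquad\Big|\frac{d^k}{dv^k}D(v/s)\Big|\le C\delta\ell s^{-\gamma}|v|^{2-k}\quad(|v|\ge1,\ 0\le k\le4).$$

Let $\vartheta$ be a smooth even function that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $D_s(v)=D(v)(1-\vartheta(sv))$. Let $e_s$ be the inverse Fourier transform of $D(v)\vartheta(sv)$, and let $d_s=d-e_s$. Away from the origin, $d_s$ is the inverse Fourier transform of the tempered distribution $D_s$. So $x^4|d_s(x)|\le\int|D_s^{(4)}|$, and we obtain
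$$|e_s(x)|\le C\delta\ell s^{-1-\gamma},\qquad|d_s(x)|\le C\delta\ell s^{3-\gamma}x^{-4}.\tag{14}$$

Hence $e_s$ is integrable, with $\int e_s=D(0)=0$, and $D_s(v)=\int(\cos vx-1)d_s(x)dx$. Use the first bound in (14) for $|x|\le s$, where $d\ge0$, and the second for $|x|>s$. This shows that $\pi_s:=\pi+d_s\ge\pi/2$. Let $X^s$ be the Lévy process with triplet $(0,1,\pi_s(x)dx)$. Its exponent is $\psi+D_s$.

*Step 2: $X^h$ belongs to $\mathfrak X$ and has index $\gamma'=\gamma+\delta$.* Put $\beta'=h^\delta\gamma/\gamma'$, which tends to $1$. By (14) with $s=h$,
$$\int_{|x|>\varepsilon}\pi_h=\begin{cases}\beta'\varepsilon^{-\gamma'}+O(\delta h^{-\gamma}),&\varepsilon\le h,\\ \varepsilon^{-\gamma}(1+O(\delta)),&h<\varepsilon\le1.\end{cases}$$
In the second case $|\varepsilon^\delta-\beta'|\le C\delta(1+\log(\varepsilon/h))$. So in both cases
$$\Big|\varepsilon^{\gamma'}\int_{|x|>\varepsilon}\pi_h-\beta'\Big|\le C\delta(\varepsilon/h)^\chi=Ca\,\varepsilon^\chi,$$
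and (AM) holds for small $a$.

*Step 3: comparison of $X_t$ and $X_t^s$ for $t\ge s^2\log^2n$.* We have
$$e^{t(\psi+D_s)}-e^{t\psi}=tD_se^{-tv^2/2}\int_0^1e^{t(\psi+v^2/2+yD_s)}dy,$$
and the integral on the right is a characteristic function. So the $L^1$ distance between the two densities is at most the $L^1$ norm of the inverse Fourier transform of $tD_se^{-tv^2/2}$. That norm is bounded by a constant times the sum of the $L^2$ norms of this function and its derivative.

Both vanish for $|v|\le1/s$. Elsewhere $|D_s|+|D_s'|\le Cv^2$, so both are bounded by $Ce^{-tv^2/4}$. The distance is therefore at most $Cs^{-1/2}e^{-(\log n)^2/4}\le n^{-2}$.

*Step 4: comparison of $X^s_t$ and $X^h_t$.* Write $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Two Poisson random measures with intensities $t\pi_s$ and $t\pi_h$ satisfy $\mathsf H^2\le t\int(\sqrt{\pi_s}-\sqrt{\pi_h})^2$. By symmetry, $X^s_t$ and $X^h_t$ are the same function of the Brownian part and the jumps, so they satisfy this bound as well.

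By (14), $|\pi_s-\pi_h|\le C\delta\ell\max(s,|x|)^{-1-\gamma}$. Both densities are at least $\pi/2$. Hence
$$\mathsf H^2(X^s_t,X^h_t)\le Ct\delta^2\ell^2s^{-\gamma}.$$

*Step 5: conclusion.* For $t\ge n^{-M}$, apply Steps 3 and 4 with $s=\min(h,\sqrt t/\log n)$. If $s=h$, Step 4 is not needed. We obtain
$$\mathsf H^2(X_t,X^h_t)\le Cn^{-2}+C\delta^2(\log n)^4\,t^{1-\gamma/2}\mathbf 1_{\{t<h^2\log^2n\}}.$$

Given the clock, the increments are independent, and $\mathsf H^2$ is subadditive over products. By (13), the Hellinger distance between the laws of $(\tau_k,Z_k)_{k\le n}$ under $X$ and under $X^h$ tends to zero. The two indices differ by $\delta$. By Le Cam's two-point argument, the maximal risk is at least $\delta/4$ for large $n$. ∎

## 8. Examples

### 8.1. A persistent clock with a gamma distributed rate

Let $\mathcal T(s)=\int_0^s\rho_tdt$, where $\rho$ is the stationary solution of
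$$d\rho_t=\rho_t\big(\tfrac{\alpha+1}2-\rho_t\big)dt+\rho_t\,d\mathsf W_t$$
and $\mathsf W$ is a Brownian motion. Then $\rho_0$ is gamma distributed with shape $\alpha$, and
$$\rho_t=\frac{\rho_0E_t}{1+\rho_0\int_0^tE_sds},\qquad E_t=e^{\alpha t/2+\mathsf W_t}.$$

On $[0,j\Delta]$ we therefore have $(\rho_0\wedge1)/\Xi\le\rho_t\le\Xi\rho_0$, where $\Xi\ge1$ is independent of $\rho_0$ and has all moments. It follows that $\mathbb P(\tau_1\le t)\ge c\min(1,t^\alpha)$. It also follows that, for $p\ge0$,
$$\mathbb E[R_j^p;\tau_1\le t]\le\mathbb E\big[\Xi^{2p}(1\vee\rho_0)^p;\ \rho_0\wedge1\le\Xi t/\Delta\big]\le C\min(1,t^\alpha).$$
This gives (P1) and (P2).

The diffusion $\log\rho$ has unit diffusion coefficient and drift $\alpha/2-e^x$. The drift criterion of [13], with the Lyapunov function $\cosh(\alpha x/2)$, gives (P3). So $\mathcal T\in\mathfrak T_\alpha$ if the constants of the class are large enough.

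### 8.2. Absolute continuity cannot replace persistence

The following construction uses quantile functions as kernels, a device that also appears in the quantile clocks of James and Zhang [11].

**Proposition 8.1** *For every $\gamma\in(0,2)$ there are two models with the same law of $(Z_k)_{k\ge1}$, such that $X$ has $\sigma=1$ and index $\gamma$, while $\tilde X$ is a Brownian motion. Both clocks are integrals of stationary $\Delta$-dependent processes, and their increments have all exponential moments.*

*Proof.* Let $\Delta=1$. Let $S$ be the subordinator with unit drift and Lévy density $x^{-1-\gamma/2}$ on $(0,1]$. Let $\tilde X$ be a Brownian motion, and put $X=\tilde X\circ S$. By [16, Theorem 30.1], $\sigma=1$ and
$$\nu(|x|>\varepsilon)=\int_0^1\mathbb P(|\tilde X_y|>\varepsilon)\,y^{-1-\gamma/2}dy=\beta\varepsilon^{-\gamma}+O(1)$$
for some $\beta>0$.

The variable $S_t$ has a density $p_t$ that is positive on $(t,\infty)$. Indeed, $S_t-t$ is absolutely continuous [16, Theorem 27.7], and on $(0,1]$ its law is proportional to a positive stable law. Writing $S_t$ as a sum of many independent increments extends the positivity to the half-line.

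Let $U$ be uniform on $[0,1]$ and independent of $S$, and let $0<y<z$. Given $S_y=z$, the variable $S_{yU}$ has a density proportional to
$$x\mapsto\int_0^1p_{yu}(x)\,p_{y(1-u)}(z-x)\,du,$$
which is positive on $(0,z)$. Its quantile function $Q_{y,z}$ is therefore an absolutely continuous increasing bijection of $[0,1]$ onto $[0,z]$.

Let $(t_i,y_i)$ be a Poisson process on $\mathbb R\times(0,1]$ with intensity $dt\,dy/y$. Mark its points independently with variables $z_i$ distributed as $S_{y_i}$. Let $\mathcal T$ and $\tilde{\mathcal T}$ be the integrals of
$$\rho_t=\sum_iy_i\mathbf 1_{(0,1)}(t-t_i),\qquad\tilde\rho_t=\sum_iQ'_{y_i,z_i}(t-t_i)\mathbf 1_{(0,1)}(t-t_i).$$
Both rates are stationary and $1$-dependent. The increments are positive because $\int_0^1dy/y=\infty$. They have all exponential moments because $\int_0^1(\mathbb Ee^{aS_y}-1)\,dy/y<\infty$ for every $a>0$.

Consider a point with $t_i\in(k-1,k)$, and put $u_i=k-t_i$, which is uniform. This point contributes $(y_iu_i,\ y_i-y_iu_i)$ to $(\tau_k,\tau_{k+1})$. To $(\tilde\tau_k,\tilde\tau_{k+1})$ it contributes
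$$\big(Q_{y_i,z_i}(u_i),\ z_i-Q_{y_i,z_i}(u_i)\big).$$
Given $y_i$, the latter pair has the law of $(S_{y_iu_i},\ S_{y_i}-S_{y_iu_i})$.

By the mapping theorem for Poisson processes, $(\tilde\tau_k)$ has the law obtained by passing each contribution to $(\tau_k)$ through an independent copy of $S$. As $S$ has independent stationary increments, this is the law of the increments of $S\circ\mathcal T$. Hence $\tilde X\circ\tilde{\mathcal T}$ and $X\circ\mathcal T$ have the same law at integer times. ∎

## 9. Conclusion

For an independent persistent clock with positive integrable increments, two consecutive increments determine a one-dimensional Lévy process up to subordination. Within the persistent class they determine it up to the unit of time. Over $\mathfrak X\times\mathfrak T_\alpha$, not observing the clock has no effect on the minimax exponent for the Blumenthal–Getoor index. Over $\mathfrak X\times\mathfrak T_G$, the logarithm of the minimax risk is of exact order $-\sqrt{\log n}$.

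Several questions remain open. We have not treated dependence between $X$ and $\mathcal T$, nor activity rates that leave zero quickly, such as the Cox–Ingersoll–Ross process. The tuning is not adaptive, the rates are shown to be optimal only for $\chi<\min(\gamma_0,2-\gamma_1)$, and the two constants in the log-normal rate are not matched.
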